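\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[semicolon,authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\diag}{diag}

\title{Monotone inversion of sign-flip score tests\\ in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence limits for a coefficient of a generalized linear model (GLM) can be made robust to variance misspecification by inverting sign-flip score tests. The limits are found by bisection, which presupposes that the p-value is monotone in the tested value. Outside the linear model, the available guarantee, due to Panarotto, De Santis and Finos, is asymptotic and compares two tested values for one flip. We prove a finite-sample bound that covers all the values in an interval at once. It holds conditionally on the data, for any smooth link, with constants that do not depend on the number of covariates. For a fixed number of covariates, the proportion of flips that violate monotonicity is at most $e^{-cn}$, and this order is optimal. In logistic regression it is at most $e^{-cn/\log n}$ even when the number of covariates is a small multiple of $n$. For logistic, Poisson and negative binomial models we extend the result for the effective score to the whole real line, so that the entire confidence set is an interval. For the standardized score this extension is false: in simple logistic regression the confidence set contains two half-lines, and monotonicity breaks down at tested values of exact order $n\log n$. Truncating the standardization removes the defect. In linear models, the standardized test is monotone at every sample size.
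\end{abstract}

\section{Introduction}

A model-based confidence interval for a regression coefficient is only as reliable as the variance function behind it, and for the counts and proportions collected in biomedical studies that function is rarely known. Sign-flip score tests \citep{hemerik2020,desantis2025} remove this dependence for generalized linear models (GLMs), since their asymptotic validity requires only a correct mean. \citet{panarotto2026} turned them into interval estimators by testing candidate values of the coefficient and locating the boundary of the accepted set by bisection.

Bisection finds that boundary when the one-sided p-values are monotone in the tested value \citep{glazer2025}. Otherwise it may discard values that the test accepts, and the level of the test no longer guarantees coverage. For sign-change methods, the shape of the accepted set is well understood in location and linear problems. Examples are the typical values of \citet{hartigan1969}, the star convex regions of \citet{csaji2015} and the closed-form intervals of \citet{cai2023}. \citet{xu2025} computes the exact p-value curve when the statistics are rational functions of the parameter. For nonlinear dynamical models, on the other hand, \citet{kolumban2015} show that sign-perturbed gradients can give disconnected sets. A GLM has none of the algebraic structure used in the positive results, because the nuisance fit, the weights and the projection that defines the effective score all move with the tested value.

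The closest results are those of \citet{panarotto2026}. In the linear model, they prove exact monotonicity for the effective score and asymptotic monotonicity for the standardized score. Their main result, Theorem~3, concerns GLMs. It states that, for one flip and two tested values, the comparisons between flipped and observed statistics are correctly ordered with probability tending to one. Its proof takes the two values within $O(n^{-1/2})$ of the estimate and keeps the number of covariates fixed. It gives no rate, and it does not determine whether the confidence set is an interval.

In this work we strengthen that theorem in three ways. First, we give a finite-sample bound that is simultaneous over all tested values in an interval and allows exponentially many flips. Second, the bound remains useful when the number of nuisance covariates is proportional to the sample size. Third, for the three nonlinear models used by \citet{panarotto2026}, we obtain monotonicity of the effective test on the whole real line, including the region where the null fit degenerates. We also show where these results stop. The exponential rate cannot be improved, and the standardized test is not globally monotone in logistic regression, however large the sample.

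Section~\ref{sec:tests} fixes the notation. Section~\ref{sec:main} states the results, followed by the counter-examples and the consequences for bisection. Section~\ref{sec:disc} discusses their scope, and the proofs are collected in Appendix~\ref{app}.

\section{Sign-flip score tests}\label{sec:tests}

We observe responses $y_1,\dots,y_n$, a target covariate $X\in\R^n$ and an $n\times p$ matrix $Z$ of nuisance covariates. The matrix $U=(X,Z)$ has full column rank and rows $u_i^T=(x_i,z_i^T)$. For $\theta=(\beta,\gamma)$ and $\eta_i=u_i^T\theta$, the working model assigns to $y_i$ the mean $\mu(\eta_i)$ and the variance $\phi_iV(\mu(\eta_i))$. The inverse link $\mu$ is of class $C^3$ on an open interval, with $\mu'\neq0$, and $V$ is positive and of class $C^2$. Put
\[
\psi_i(\eta)=\frac{\{y_i-\mu(\eta)\}\mu'(\eta)}{\phi_iV(\mu(\eta))},\qquad
w_i(\eta)=\frac{\mu'(\eta)^2}{\phi_iV(\mu(\eta))},\qquad
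\omega_i(\eta)=-\psi_i'(\eta),
\]
and let $W=\diag(w_i)$ and $\Omega=\diag(\omega_i)$. The working log-likelihood $\ell(\theta)$ has gradient $U^T\psi$, expected information $U^TWU$ and observed information $U^T\Omega U$.

To test a value $\beta$, one computes the null fit $\hat\gamma(\beta)$, which solves $Z^T\psi=0$ and is taken to be continuous in $\beta$. Unless stated otherwise, all quantities are evaluated at $\eta=X\beta+Z\hat\gamma(\beta)$. A dot denotes differentiation in $\beta$ along this path, and a prime denotes differentiation in $\eta_i$. Define
\begin{gather*}
\kappa=(Z^TWZ)^{-1}Z^TWX,\qquad \tx=X-Z\kappa,\qquad J=\tx^TW\tx,\\
H=W^{1/2}Z(Z^TWZ)^{-1}Z^TW^{1/2}.
\end{gather*}
For a flip $F=\diag(s_1,\dots,s_n)$ with $s_i=\pm1$, let
\[
S_F=\sum_{i=1}^n s_i\tx_i\psi_i,\qquad
\rho_F=\frac{|(I-H)FW^{1/2}\tx|}{J^{1/2}}\in[0,1],
\]
where $|\cdot|$ is the Euclidean norm. Up to the factor $n^{-1/2}$, $S_F$ is the flipped effective score of \citet{hemerik2020}. The standardized score of \citet{desantis2025} is $S_F/(\rho_FJ^{1/2})$. Since $\rho_I=1$, in both cases the observed statistic exceeds the flipped one exactly when
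\begin{equation}\label{eq:D}
D_F(\beta)=r_F(\beta)S_I(\beta)-S_F(\beta)
\end{equation}
is positive, where $r_F=1$ for the \emph{effective} test and $r_F=\rho_F$ for the \emph{standardized} test. We use \eqref{eq:D} as the definition of the comparison when $\rho_F=0$. We also introduce the \emph{truncated} test, for which $r_F=\max(\rho_F,1/2)$.

The flips $F_1,\dots,F_G$ are drawn uniformly, independently of each other and of the data, and are shared by all tested values. The p-values against larger and smaller alternatives are, respectively,
\[
f_p^-(\beta)=\frac{1+\#\{g:D_{F_g}(\beta)\le0\}}{G+1},\qquad
f_p^+(\beta)=\frac{1+\#\{g:D_{F_g}(\beta)\ge0\}}{G+1}.
\]
The dispersions $\phi_i$ and the function $V$ need not be correct, but they are held fixed as $\beta$ varies. A factor common to all the $\phi_i$ does not affect the sign of $D_F$, so it may be re-estimated at each $\beta$.

\section{Monotonicity of the p-value functions}\label{sec:main}

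The equitailed confidence set is
\[
C_{1-\alpha}=\{\beta: f_p^-(\beta)\ge\alpha/2,\ f_p^+(\beta)\ge\alpha/2\}.
\]
We call a flip \emph{ordered} on an interval $K$ if the sign of $D_F$ is non-increasing on $K$. We write $\pi(K)$ for the proportion of the $2^n$ flips that are not ordered on $K$; it is a function of the data. By the union bound,
\begin{equation}\label{eq:union}
\Pr\left(f_p^-\text{ is non-decreasing and }f_p^+\text{ is non-increasing on }K\mid\text{data}\right)\ge1-G\,\pi(K).
\end{equation}
On this event $C_{1-\alpha}\cap K$ is an interval for every $\alpha$.

In this notation, Theorem~3 of \citet{panarotto2026} states that
\[
\Pr\{D_F(\beta_A)>0\mid D_F(\beta_B)>0\}\to1
\]
for one pair $\beta_A<\beta_B$ below the estimate. An ordered flip satisfies the implication $D_F(\beta_B)>0\Rightarrow D_F(\beta_A)>0$ for all pairs $\beta_A<\beta_B$ in $K$ at once. Our aim is therefore to bound $\pi(K)$.

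We begin with the linear model, where the asymptotic qualification in their Corollary~1 turns out to be unnecessary. The effective case below is their Theorem~2.

\begin{theorem}\label{thm:lm}
Let $\mu(\eta)=\eta$ and $V=1$. For every data set and each of the three tests, $\pi(\R)=0$.
\end{theorem}

In a nonlinear model some flips may fail to be ordered, as Section~\ref{sec:counter} shows. Our main theorem bounds their proportion. Let $m_i$ be the largest of $1$, $|\psi_i|$, $|\psi_i'|$, $|\psi_i''|$, $w_i$, $|w_i'|$ and $|w_i''|$, and let $M=\diag(m_i)$.

\begin{theorem}\label{thm:main}
Fix the data, an interval $K$ and numbers $L,T\ge1$. Assume that, for every $\beta\in K$,
\begin{enumerate}
\item[\rm(C1)] $U^TWU\succeq (n/L)I$, \ $U^T\Omega U\succeq (n/L)I$ \ and \ $U^TM^2U\preceq LnI$;
\item[\rm(C2)] $|\tx_i|\le T$ and $|\dot\eta_i|\le T$ for all $i$;
\item[\rm(C3)] $H_{ii}\le1/2$ for all $i$.
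\end{enumerate}
Then, for each of the three tests,
\[
\pi(K)\le CT^2\exp(-cn/T^2),
\]
where $c,C>0$ depend only on $L$. Condition {\rm(C3)} is not needed for the effective test.
\end{theorem}

The theorem assumes nothing about how the responses were generated, and $p$ does not enter the constants. Condition (C1) asks for well-conditioned information matrices and a second-moment bound. Condition (C2) limits the influence of a single observation. Here $\dot\eta=X-Z(Z^T\Omega Z)^{-1}Z^T\Omega X$, which equals $\tx$ for a canonical link. Under (C1) one can always take $T=C\max_i|u_i|$, so the bound tends to zero whenever $\max_i|u_i|^2=o(n/\log n)$.

The next two results verify the conditions under sampling assumptions. We denote the true parameter by $\theta_*=(\beta_*,\gamma_*)$.

\begin{corollary}\label{cor:fixed}
Let $p$ be fixed and let the pairs $(u_i,y_i)$ be independent; the covariates may be deterministic. Assume that:
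\begin{enumerate}
\item[\rm(i)] $\E(y_i\mid u_i)=\mu(u_i^T\theta_*)$, and the $y_i^2$ are uniformly integrable;
\item[\rm(ii)] the $u_i$ are uniformly bounded, and the smallest eigenvalue of $U^TU/n$ exceeds a positive constant with probability tending to one;
\item[\rm(iii)] the $u_i^T\theta_*$ lie in a compact subset of the domain of $\mu$, and the $\phi_i$ are non-random and lie in a compact subset of $(0,\infty)$.
\end{enumerate}
Then there are a fixed interval $K$ with $\beta_*$ in its interior and a constant $c>0$ such that, for each of the three tests,
\[
\Pr\{\pi(K)\le e^{-cn}\}\to1,
\]
where $\hat\gamma(\beta)$ is the root near $\gamma_*$. If moreover $\mu$ is defined on $\R$ and $\omega_i\ge\omega_0$ for a fixed positive continuous function $\omega_0$, the conclusion holds for every bounded interval $K$, with $c$ depending on $K$.
\end{corollary}

The last condition holds for logistic regression and for Poisson and negative binomial regression with log link. Apart from uniform integrability, the true variances are arbitrary. By \eqref{eq:union}, the p-value functions are monotone on $K$ with probability tending to one for any number of flips $G\le e^{cn/2}$.

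\begin{corollary}\label{cor:high}
Let $(u_i,y_i)$ be independent and identically distributed and follow the logistic model, fitted with $\phi_i=1$. Assume that $\E u_iu_i^T=I$, $|\theta_*|\le R$, and $\E\exp\{(u_i^Tb)^2/R^2\}\le2$ for every unit vector $b$. There are $\delta,c>0$, depending only on $R$, such that if $p\le\delta n$ then, for each of the three tests,
\[
\Pr\{\pi([-R,R])\le e^{-cn/\log n}\}\to1.
\]
\end{corollary}

To conclude that $C_{1-\alpha}$ itself is an interval we must take $K=\R$. Condition (C1) cannot hold there. For large $|\beta|$ the weights may concentrate on a few observations, and the coefficient $\kappa$ is then determined by those observations alone. A separate argument is needed, and we give it for two classes of designs:
\begin{enumerate}
\item[(D1)] $z_i$ takes finitely many values;
\item[(D2)] the $p$ non-constant covariates, including $x_i$, have a joint density that is bounded above and away from zero on a product of bounded intervals, and vanishes elsewhere.
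\end{enumerate}

\begin{theorem}\label{thm:global}
Let $p$ be fixed and let $(u_i,y_i)$ be independent and identically distributed, with $u_i$ bounded, $\E u_iu_i^T$ nonsingular, $\E(y_i\mid u_i)=\mu(u_i^T\theta_*)$ and $\E y_i^2<\infty$. Let the first coordinate of $z_i$ be $1$, and assume {\rm(D1)} or {\rm(D2)}. Take $\phi_i=1$ and one of the following working models:
\begin{itemize}
\item logistic, with $0\le y_i\le1$;
\item Poisson with log link, with $y_i\ge0$;
\item negative binomial with log link and $V(\mu)=\mu+\lambda\mu^2$ for a fixed $\lambda>0$, with $y_i\ge0$.
\end{itemize}
Then there is $c>0$ such that, for the effective and the truncated tests,
\[
\Pr\{\pi(\R)\le e^{-cn}\}\to1.
\]
In particular, if $G\le e^{cn/2}$, then with probability tending to one $C_{1-\alpha}$ is an interval for all $\alpha$. In the negative binomial model under {\rm(D2)}, the same holds for the standardized test.
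\end{theorem}

\subsection{Counter-examples}\label{sec:counter}

The order $n$ of the exponent in Corollary~\ref{cor:fixed} and Theorem~\ref{thm:global} is optimal. Consider the effective test in a correct Poisson model with $x_i$ uniform on $[0,1]$ and the intercept as the only nuisance term. Then $\kappa(\beta)=\sum_i x_ie^{\beta x_i}/\sum_i e^{\beta x_i}$ converges to a strictly increasing function. For any fixed $\beta_A<\beta_B$, with probability tending to one, some observation has $y_i=0$ and $\kappa(\beta_A)<x_i<\kappa(\beta_B)$. Flipping that observation alone gives
\[
D_F(\beta)=2\mu(\eta_i)\{\kappa(\beta)-x_i\},
\]
which is negative at $\beta_A$ and positive at $\beta_B$. Hence $\pi([\beta_A,\beta_B])\ge2^{-n}$. The example also shows that a monotonicity theorem for GLMs has to concern most flips, or randomly drawn flips, rather than every flip.

The next result shows that the standardized test cannot be included in Theorem~\ref{thm:global} in general, and locates the point where it fails.

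\begin{theorem}\label{thm:fail}
Consider the standardized test in a correct logistic model with binary responses, with the intercept as the only nuisance term and independent, identically distributed $x_i$ satisfying {\rm(D2)}.
\begin{enumerate}
\item[\rm(a)] There is $c>0$ such that $\Pr\{\pi(\R)\ge1/4-e^{-cn}\}\to1$. For every $0<\alpha<1/2$, with probability tending to one as $n,G\to\infty$, the set $C_{1-\alpha}$ is disconnected and contains all $\beta$ of sufficiently large absolute value.
\item[\rm(b)] Let $x_i$ be uniform, $\beta_*=0$ and $R_n\to\infty$. Then $\pi([-R_n,R_n])\to0$ in probability if and only if $R_n=o(n\log n)$.
\end{enumerate}
\end{theorem}

The reason is that, for large $|\beta|$, the null fit approaches a step function and almost all the weight falls, in equal parts, on the two observations next to the step. If a flip gives them opposite signs, $FW^{1/2}\tx$ is almost parallel to the weighted intercept. Then $\rho_F$ tends to zero while $S_F$ does not.

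\subsection{Consequences for the bisection search}

The equitailed algorithm of \citet{panarotto2026} returns limits $\tilde\beta_L$ and $\tilde\beta_U$. Each is either infinite or a value rejected by the corresponding one-sided test. Let $K$ contain $\beta_*$ and the values visited by the search. If all $G$ flips are ordered on $K$, every point of $K$ beyond a finite limit is rejected as well. Therefore
\[
\Pr\left(\beta_*\notin[\tilde\beta_L,\tilde\beta_U]\right)\le\Pr(\beta_*\notin C_{1-\alpha})+\E\min\{1,G\,\pi(K)\},
\]
and any guarantee on the level of the test passes to the computed interval, up to the last term.

For the effective test, Theorem~\ref{thm:global} justifies a search over the whole line. For the standardized test, Theorem~\ref{thm:fail} shows that the infimum and supremum of the accepted values, which \citet{panarotto2026} take as the definition of the limits, can both be infinite. Their algorithm searches only a bounded range around the estimate, and Corollary~\ref{cor:fixed} applies to that range. The truncated test needs no such restriction. By the proof of Theorem~\ref{thm:main}, it also coincides with the standardized test on $K$ for all flips outside a proportion $CT^2\exp(-cn/T^2)$.

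\section{Discussion}\label{sec:disc}

We have replaced a pairwise asymptotic comparison by a finite-sample bound that is uniform in the tested value. The bound has the optimal exponential order in fixed dimension, and it applies to logistic regression with proportionally many covariates. On the whole line the effective and standardized tests behave differently, although they are asymptotically equivalent near the estimate.

These results concern the shape of the confidence set. They do not establish the level of the test, and in particular Corollary~\ref{cor:high} makes no claim about the level when $p$ is proportional to $n$. The constants have not been optimized, and we report no numerical study. A negative binomial shape parameter that is re-estimated at each tested value is not covered. Theorem~\ref{thm:global} is limited to fixed $p$ and to designs (D1) and (D2); its extension to unbounded covariates, or to mixtures of discrete and continuous nuisance covariates, remains open.

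\appendix
\section{Proofs}\label{app}

Positive constants $c,C$ may change from line to line and never depend on $n$, $\beta$ or $F$. ``With high probability'' means with probability tending to one over the data. Products of $n$-vectors are coordinatewise, $\|\cdot\|$ is the operator norm, and $\mu_i=\mu(\eta_i)$. We use the following known facts.

\begin{enumerate}
\item[(F1)] For uniform signs $s$ and $\xi\in\R^n$, Hoeffding's inequality gives $\Pr(|s^T\xi|>r)\le2\exp\{-r^2/(2|\xi|^2)\}$. If $h$ is convex and $\sigma$-Lipschitz, then $\Pr\{h(s)>\E h(s)+r\}\le\exp\{-r^2/(8\sigma^2)\}$ \citep[Theorem~6.10]{boucheron2013}.

\item[(F2)] Half-spaces of $\R^d$ pick out at most $(n+1)^{d+1}$ subsets of $n$ points. Let $\mathcal A$ range over the Boolean combinations of a bounded number of half-spaces, a class of Vapnik--Chervonenkis dimension at most $Cd$. Let $N(\mathcal A)$ count the points in $\mathcal A$ among $n$ independent draws from a law $P$. With high probability, for all $\mathcal A$,
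\begin{equation}\label{eq:vc1}
|N(\mathcal A)/n-P(\mathcal A)|\le C\sqrt{d/n}+n^{-1/4},
\end{equation}
and, if $d$ is fixed,
\begin{equation}\label{eq:vc2}
\tfrac12nP(\mathcal A)-C\log n\le N(\mathcal A)\le2nP(\mathcal A)+C\log n.
\end{equation}
See \citet[Sections~3 and~5]{boucheron2005}.

\item[(F3)] Let $B$ range over the sets of $p$ indices for which the submatrix $Z_B$ is invertible. For every $\xi\in\R^n$,
\[
(Z^TWZ)^{-1}Z^TW\xi=\sum_B\chi_BZ_B^{-1}\xi_B,\qquad
\chi_B=\frac{\det(Z_B)^2\prod_{i\in B}w_i}{\det(Z^TWZ)},\qquad\sum_B\chi_B=1.
\]
This identity goes back to Jacobi; see \citet{bental1990}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lm}}

Here $W$, $\tx$ and $r_F$ do not depend on $\beta$, and $\dot\eta=\tx$. With $\xi=W^{1/2}\tx$ we have $\dot S_F=-\xi^TF\xi$. Since $(I-H)\xi=\xi$, the Cauchy--Schwarz inequality gives
\[
\xi^TF\xi=\xi^T(I-H)F\xi\le|\xi|\,|(I-H)F\xi|=\rho_FJ\le r_FJ.
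\]
Hence $\dot D_F=-r_FJ+\xi^TF\xi\le0$ for every flip. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We show that, for most flips, $\dot D_F<0$ at every zero of $D_F$. In this proof constants depend only on $L$.

\paragraph{Step 1: bounds valid for every flip.}
Write $A=Z^TWZ$. By (C1), $\|U\|\le\|MU\|\le C\sqrt n$. So, if $|\xi_i|\le\Lambda m_i|u_i^Tb|$ for all $i$, then
\begin{equation}\label{eq:rule}
|\xi|\le C\Lambda|b|\sqrt n,\qquad |A^{-1}Z^T\xi|+|(Z^T\Omega Z)^{-1}Z^T\xi|\le C\Lambda|b|.
\end{equation}
The implicit function theorem shows that $\hat\gamma$ is of class $C^2$; we write $\dot\gamma$ and $\ddot\gamma$ for its derivatives. Differentiating $Z^T\psi=0$ and $Z^TW\tx=0$ gives
\begin{align*}
Z^T\Omega Z\,\dot\gamma&=-Z^T\Omega X,& Z^T\Omega Z\,\ddot\gamma&=Z^T(\psi''\dot\eta^2),\\
A\dot\kappa&=Z^T(w'\dot\eta\,\tx),& A\ddot\kappa&=Z^T(w''\dot\eta^2\tx+w'\ddot\eta\,\tx+2w'\dot\eta\,\dot\tx).
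\end{align*}
The vectors $\tx$, $\dot\eta$ and their derivatives lie in the column space of $U$. In each product, keep one such vector, the differentiated one $\ddot\eta$ or $\dot\tx$ if present, and bound the remaining factors $\tx_i$ and $\dot\eta_i$ by $T$. Then \eqref{eq:rule} yields, successively,
\begin{equation}\label{eq:deriv}
|\kappa|+|\dot\gamma|\le C,\qquad|\dot\kappa|+|\ddot\gamma|\le CT,\qquad|\ddot\kappa|\le CT^2.
\end{equation}
The vector $\nu=\tx\psi$ of score contributions has derivatives
\[
\dot\nu=\dot\tx\psi+\tx\psi'\dot\eta,\qquad
\ddot\nu=\ddot\tx\psi+2\dot\tx\psi'\dot\eta+\tx\psi''\dot\eta^2+\tx\psi'\ddot\eta.
\]
In the same way,
\begin{equation}\label{eq:nu}
|\nu|\le C\sqrt n,\qquad|\dot\nu|\le CT\sqrt n,\qquad|\ddot\nu|\le CT^2\sqrt n.
\end{equation}
As $S_F=s^T\nu$, every flip satisfies $|S_F|\le Cn$, $|\dot S_F|\le CTn$ and $|\ddot S_F|\le CT^2n$. Moreover $S_I=X^T\psi$ and $Z^T\Omega\dot\eta=0$, so
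\begin{equation}\label{eq:slope}
\dot S_I=-X^T\Omega\dot\eta=-\dot\eta^T\Omega\dot\eta\le-n/L.
\end{equation}
Together with $|S_I|\le Cn$, this shows that $K$ has length at most $C$.

Next put $b_F=Z^TFW\tx$ and
\begin{equation}\label{eq:q}
q_F=1-\rho_F^2=|HFW^{1/2}\tx|^2/J=b_F^TA^{-1}b_F/J.
\end{equation}
We have $J\ge n/L$, $\|A^{-1}\|\le L/n$ and $|b_F|\le Cn$. By \eqref{eq:rule} and \eqref{eq:deriv}, each of $|\dot b_F|$, $\|\dot A\|$ and $|\dot J|$ is at most $CTn$. Hence $|\dot q_F|\le CT$.

\paragraph{Step 2: bounds valid for most flips.}
Fix $\beta\in K$ and $\delta\in(0,1)$. By \eqref{eq:nu} and (F1), all flips outside a proportion $4\exp(-c\delta^2n/T^2)$ satisfy
\[
|S_F|\le\delta n/T,\qquad|\dot S_F|\le\delta n.
\]
The function $s\mapsto q_F^{1/2}=|A^{-1/2}Z^TW\diag(\tx)s|/J^{1/2}$ is convex and $CTn^{-1/2}$-Lipschitz. By (C3), its mean square is $\sum_iH_{ii}w_i\tx_i^2/J\le1/2$. So (F1) gives $q_F^{1/2}\le3/4$ outside a proportion $\exp(-cn/T^2)$.

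Apply these bounds on a grid in $K$ of mesh $c\delta/T^2$, which has at most $CT^2/\delta$ points, and interpolate with the derivative bounds of Step~1. Outside a proportion $C\delta^{-1}T^2\exp(-c\delta^2n/T^2)$ of the flips, we obtain throughout $K$
\begin{equation}\label{eq:good}
|S_F|\le2\delta n/T,\qquad|\dot S_F|\le2\delta n,\qquad q_F\le2/3.
\end{equation}
For the effective test the last bound is not used and can be omitted.

\paragraph{Step 3: the zeros of $D_F$.}
Under \eqref{eq:good}, $\rho_F>1/2$ on $K$. So for each test $r_F$ is continuously differentiable, with $r_F\ge1/2$ and $|\dot r_F|\le CT$. At a zero of $D_F$ we have $|S_I|=|S_F|/r_F\le4\delta n/T$, and therefore
\[
\dot D_F=r_F\dot S_I+\dot r_FS_I-\dot S_F\le-\frac{n}{2L}+C\delta n.
\]
This is negative for a small $\delta$ depending only on $L$. A continuously differentiable function on an interval whose derivative is negative at each zero has at most one zero, and its sign is non-increasing. Thus $F$ is ordered on $K$. \qed

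\subsection{Proof of Corollary~\ref{cor:fixed}}

As long as the linear predictors stay in a compact subset of the domain of $\mu$, we have $w_i\ge c$ and $m_i\le C(1+|y_i|)$. By the law of large numbers for uniformly integrable variables, $\sum_i(1+y_i^2)\le Cn$ with high probability. At $\theta_*$, the variables $\psi_i$ and $\omega_i-w_i$ are bounded multiples of $y_i-\E(y_i\mid u_i)$. Chebyshev's inequality then gives $U^T\psi=o_p(n)$ and $U^T(\Omega-W)U=o_p(n)$ at $\theta_*$. Near $\theta_*$, the matrix $U^T\Omega U$ is $Cn$-Lipschitz in $\theta$. Hence, for a fixed $\delta\in(0,1)$, with high probability,
\[
cnI\preceq U^T\Omega U\preceq CnI\qquad\text{whenever }|\theta-\theta_*|\le\delta.
\]

Let $|\beta-\beta_*|\le\delta'\le\delta/2$. The function $\ell(\beta,\cdot)$ is $cn$-strongly concave on the ball $|\gamma-\gamma_*|\le\delta/2$, and its gradient at the centre has norm at most $\{C\delta'+o_p(1)\}n$. For a small fixed $\delta'$ it therefore has a unique maximizer in this ball, which is interior and continuous in $\beta$. So (C1) holds on $K=[\beta_*-\delta',\beta_*+\delta']$ with a fixed $L$. The first bound in \eqref{eq:deriv} uses only (C1). As the covariates are bounded, it gives (C2) with a fixed $T$. Also $H_{ii}\le C/n$, and Theorem~\ref{thm:main} applies.

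If $\omega_i\ge\omega_0$, then $\ell$ is strictly concave on $\R^{p+1}$. The bounds above and concavity along rays give
\[
\ell(\theta)\le\ell(\theta_*)-cn|\theta-\theta_*|\qquad\text{for }|\theta-\theta_*|\ge\delta.
\]
In particular the null fit exists and is unique for every $\beta$, and the unrestricted maximizer satisfies $|\hat\beta-\beta_*|\le1$. On a bounded interval $K$ we have $\ell(\beta,\gamma_*)\ge\ell(\theta_*)-Cn$, so $|\hat\gamma(\beta)|\le C$. The fitted linear predictors are then bounded, so $\omega_i\ge c$, and (C1)--(C3) follow as before. \qed

\subsection{Proof of Corollary~\ref{cor:high}}

We verify (C1) by a small-ball argument \citep{koltchinskii2015} and (C2) by leaving out one observation, a device familiar from \citet{elkaroui2013} and \citet{sur2019}. Constants depend only on $R$, and we take $\delta<1$.

The exponential moment bound and a $1/2$-net of the unit sphere with at most $5^{p+1}$ points give, with high probability,
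\[
\|U\|\le C\sqrt n,\qquad\max_i|u_i|^2\le C(p+\log n)\le2C\delta n.
\]
By the Paley--Zygmund inequality, $\Pr(|u_i^Tb|\ge1/2)\ge c$ for unit $b$. By Chebyshev's inequality, for each $R'$ there is then $R''$ such that
\begin{equation}\label{eq:small}
\Pr(|u_i^Tb|\ge1/2,\ |u_i^T\theta|\le R'')\ge c/2\qquad\text{for }|b|=1,\ |\theta|\le R'.
\end{equation}
Taking $\theta=\theta_*$ shows that $\Pr\{(2y_i-1)u_i^Tb\le-1/2\}\ge c$. For small $\delta$, \eqref{eq:vc1} implies that, for every unit $b$, at least $cn$ observations satisfy this last inequality. Thus $-\ell(\theta)\ge cn|\theta|$ for all $\theta$, whereas $-\ell(\beta,0)\le Cn$ for $|\beta|\le R$. The null fits therefore exist and lie in a ball $|\theta|\le R'$. Applying \eqref{eq:vc1} to \eqref{eq:small} gives $U^TWU\succeq cnI$ throughout this ball. Both conclusions persist when any one observation is deleted. Since $\Omega=W$ and $m_i=1$, condition (C1) holds. So does (C3), because $H_{ii}\le C|u_i|^2/n\le C\delta$.

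Fix $\beta\in[-R,R]$. Mark with $(i)$ the quantities computed without observation $i$, and set them to zero if that fit does not exist. The gradient of $\ell^{(i)}(\beta,\cdot)$ at $\hat\gamma$ is $-z_i\psi_i$. Strong concavity gives $|\hat\gamma-\hat\gamma^{(i)}|\le C|u_i|/n$, and so
\[
\sum_{j\ne i}(w_j^{(i)}-w_j)^2\le C|u_i|^2/n.
\]
From $Z^TW\tx=0$ we get
\[
\Big(\sum_{j\ne i}w_j^{(i)}z_jz_j^T\Big)(\kappa^{(i)}-\kappa)=-z_iw_i\tx_i+\sum_{j\ne i}z_j(w_j^{(i)}-w_j)\tx_j.
\]
The right side has norm at most $C|u_i|\max_j|\tx_j|$. Hence $|z_i^T(\kappa^{(i)}-\kappa)|\le C\delta\max_j|\tx_j|$. For small $\delta$ it follows that
\[
\max_i|\tx_i|\le2\max_i|x_i-z_i^T\kappa^{(i)}|.
\]
On the events above $|\kappa^{(i)}|\le C$. As $\kappa^{(i)}$ is independent of $u_i$, there is $C'$ such that
\[
\Pr\left(|\kappa^{(i)}|\le C,\ |x_i-z_i^T\kappa^{(i)}|>C'\sqrt{\log n}\right)\le n^{-4}.
\]
Take a union bound over $i$ and over a grid in $[-R,R]$ of mesh $n^{-2}$. Between grid points, \eqref{eq:deriv} with the crude value $T=C\sqrt n$ gives $|\dot\tx_i|\le Cn$. Since $\dot\eta=\tx$, condition (C2) holds with high probability for $T=C\sqrt{\log n}$, and Theorem~\ref{thm:main} applies. \qed

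\subsection{Proof of Theorem~\ref{thm:global}}

In all three models $\omega_i\ge\omega_0$. In the negative binomial case,
\[
w_i=\frac{\mu_i}{1+\lambda\mu_i},\qquad\psi_i=y_i-(1+\lambda y_i)w_i,\qquad\omega_i=\frac{\mu_i(1+\lambda y_i)}{(1+\lambda\mu_i)^2}.
\]
So Corollary~\ref{cor:fixed} applies to every bounded interval, and with high probability the null fit exists for all $\beta$. All statements about the data below hold with high probability, simultaneously in $\beta$. We need three lemmas.

\begin{lemma}\label{lem:half}
Fix the covariates and a vector $\xi$ with $|\xi|^2\le Cn$. Outside a proportion $2(n+1)^{p+2}\exp(-cr^2/n)$ of the flips,
\[
\Big|\sum_is_i\xi_ih(u_i^T\theta)\Big|\le r
\]
for all $\theta$ and all non-decreasing $h:\R\to[0,1]$.
\end{lemma}

\begin{proof}
By (F1) and (F2), the bound holds with $h(u_i^T\theta)$ replaced by the indicator of any half-space. Now write $h(u_i^T\theta)=\int_0^11\{h(u_i^T\theta)>\zeta\}\,d\zeta$.
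\end{proof}

\begin{lemma}\label{lem:growth}
With high probability, $|\hat\gamma(\beta)|\le C|\beta|$ for all $|\beta|\ge1$.
\end{lemma}

\begin{proof}
Suppose $\hat\gamma\neq0$, and let $b=\hat\gamma/|\hat\gamma|$ and $\eta_i^*=u_i^T\theta_*$. The score equation gives, uniformly in $\beta$,
\begin{equation}\label{eq:growth}
\sum_i\{\psi_i(\eta_i^*)-\psi_i(\eta_i)\}z_i^Tb=\sum_i\psi_i(\eta_i^*)z_i^Tb=o_p(n).
\end{equation}
Suppose that $|\hat\gamma|\ge C|\beta|/\delta$ for a large $C$. If $|z_i^Tb|\ge\delta$, then $\eta_i-\eta_i^*$ has the sign of $z_i^Tb$ and absolute value at least $1$. As $\omega_i\ge\omega_0$, the $i$th term on the left is then at least $c|z_i^Tb|$.

For the other terms, note that $\psi_i\le y_i$ and that $\sum_i\psi_i(\eta_i)=0$ because of the intercept. So $\sum_i|\psi_i(\eta_i)|\le2\sum_iy_i\le Cn$, and these terms add up to at least $-C\delta n$. Since $\sum_i|z_i^Tb|\ge cn$, the left side of \eqref{eq:growth} is at least $(c-C\delta)n$. This is a contradiction for a small fixed $\delta$.
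\end{proof}

For $|\beta|\ge1$, define $e_i=\eta_i/\beta$ and $\bar w=1$ in the logistic model, and $e_i=(\eta_i-\max_j\eta_j)/\beta$ and $\bar w=\max_j\mu_j$ in the Poisson model. By Lemma~\ref{lem:growth}, in both cases there is a vector $a=a(\beta)$ with
\begin{equation}\label{eq:e}
e=X-Za,\qquad|a|\le C,\qquad\tfrac14\bar w\exp(-|\beta e_i|)\le w_i\le\bar w\exp(-|\beta e_i|).
\end{equation}

\begin{lemma}\label{lem:kappa}
There is a fixed $R_1$ such that, with high probability, $|\kappa(\beta)|\le C$ for all $|\beta|\ge R_1$. In the negative binomial model under {\rm(D2)}, also $U^TWU\succeq cnI$ for all $\beta$.
\end{lemma}

\begin{proof}
Under (D1), the matrices $Z_B$ range over a fixed finite set and $X$ has bounded entries, so (F3) proves the claim. Assume (D2) from now on. After an affine change of each covariate, $z_i=(1,v_i^T)^T$ and $(x_i,v_i)$ has support $[0,1]^p$. Let $P$ be its law. When $p=1$, the vector $v_i$ is absent and conditions on it are void.

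\smallskip\noindent\emph{Step 1: the negative binomial model.}
The intercept equation reads $\sum_i(1+\lambda y_i)w_i=\sum_iy_i\ge cn$. The Cauchy--Schwarz inequality gives $\sum_iw_i^2\ge cn$. As $w_i\le1/\lambda$, there is $c_1>0$ such that at least $c_1n$ weights exceed $c_1$. Hyperplanes have probability zero, so by compactness and \eqref{eq:vc1} there is $\delta>0$ such that, for every unit $b$, at most $c_1n/2$ indices have $|u_i^Tb|\le\delta$. Hence $U^TWU\succeq cnI$, and $|\kappa|\le C$.

\smallskip\noindent\emph{Step 2: two claims for the logistic and Poisson models.}
By the reflection $x\mapsto1-x$ it is enough to treat $\beta\ge R_1$. Put
\[
\tau=(\log n)/n,\qquad t=\max(1/\beta,\tau).
\]
We can make $t$ smaller than any given constant by increasing $R_1$ and $n$. By \eqref{eq:vc2},
\begin{equation}\label{eq:count}
\#\{i:|x_i-z_i^Ta'|\le r\}\le Cnr\qquad\text{for all }a'\in\R^p,\ r\ge\tau.
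\end{equation}
Summing over slabs of width $t$ and using $\beta t\ge1$, we obtain for all $a'$
\begin{equation}\label{eq:sum}
\sum_i|x_i-z_i^Ta'|^j\exp(-\beta|x_i-z_i^Ta'|)\le Cnt^{j+1},\qquad j=0,2.
\end{equation}
Steps~3 and~4 establish the following claims.
\begin{enumerate}
\item[(A)] For a constant $C_1$ and all $\beta\ge R_1$, we have $\sum_{i:|e_i|\le C_1t}z_iz_i^T\succeq cntI$.
\item[(B)] For each set $B$ of $p$ indices there is a vector $a^{(B)}$, depending only on the observations outside $B$, such that with high probability $|a(\beta)-a^{(B)}|\le C\tau$ for all $B$ and all $\beta\ge1/\tau$.
\end{enumerate}

\smallskip\noindent\emph{Step 3: the claims in the Poisson model.}
Let $\bar v=\sum_iy_iv_i/\sum_iy_i$, which converges to an interior point of $[0,1]^{p-1}$. After profiling out the intercept, the fitted coefficient $\hat\gamma_v$ of $v_i$ minimizes
\[
Q(b)=\sum_i\exp\{-\beta(1-x_i)+b^T(v_i-\bar v)\}.
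\]
By \eqref{eq:sum}, $Q(0)\le Cnt$. By \eqref{eq:vc2}, for a large $C_2$ and every $b$, at least $nt$ observations have $1-x_i\le C_2t$ and $b^T(v_i-\bar v)\ge c|b|$. So $Q(b)\ge nt\exp(-C_2\beta t+c|b|)$, which forces $|\hat\gamma_v|\le C\beta t$. Since also $\max_ix_i\ge1-C_2t$, the definition of $e$ gives
\[
|a-(1,0,\dots,0)^T|\le Ct.
\]
This proves (B) with $a^{(B)}=(1,0,\dots,0)^T$. Again by \eqref{eq:vc2}, for a large $C_2$ and every unit $b\in\R^p$, at least $nt$ observations have $1-x_i\le C_2t$ and $|z_i^Tb|\ge c$. All of them have $|e_i|\le Ct$, which proves (A).

\smallskip\noindent\emph{Step 4: the claims in the logistic model.}
Define
\[
\Gamma(a')=\sum_iz_i\left(y_i-1\{x_i>z_i^Ta'\}\right).
\]
Since $|\mu_i-1\{e_i>0\}|\le\exp(-\beta|e_i|)$, the score equation and \eqref{eq:sum} give $|\Gamma(a)|\le Cnt$. Consider the first coordinate and recall that $0<\E y_i<1$. It follows that each side of the hyperplane $x=z^Ta$ contains at least $cn$ observations, and so has probability at least $c$. Both sides therefore meet a fixed inner cube $[\delta,1-\delta]^p$, and by convexity so does the hyperplane.

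As $|a|\le C$, there are a fixed $\delta'>0$ and a ball $\mathcal V$ of radius $\delta'$ such that $\{v\in\mathcal V,\ |x-z^Ta|\le\delta'\}$ lies in $[0,1]^p$. For every unit $b\in\R^p$ we have $|z^Tb|\ge c$ on a fixed fraction of $\mathcal V$, by compactness. Integrating first in $x$ gives, for all $r>0$,
\begin{equation}\label{eq:wedge}
P\left\{|z^Tb|\ge c,\ x\text{ lies strictly between }z^Ta\text{ and }z^T(a+rb)\right\}\ge c\min(r,1).
\end{equation}
Observations in this set have $|e_i|\le Cr$. Taking $r$ to be a large multiple of $t$ and using \eqref{eq:vc2} proves (A).

Every observation makes a non-negative contribution to $b^T\{\Gamma(a+rb)-\Gamma(a)\}$, and those in the set \eqref{eq:wedge} contribute at least $c$. By \eqref{eq:vc2}, for all $a'$,
\begin{equation}\label{eq:sep}
|\Gamma(a')-\Gamma(a)|\ge cn\min(|a'-a|,1)-C\log n.
\end{equation}
Let $\Gamma^{(B)}$ be the sum defining $\Gamma$ with the indices in $B$ omitted. It takes finitely many values, so we can define $a^{(B)}$ as the first minimizer of $|\Gamma^{(B)}|$ in a fixed enumeration of $\mathbb Q^p$. If $\beta\ge1/\tau$, then $|\Gamma(a)|\le C\log n$. By \eqref{eq:count}, a bound of the same form holds at rational points close enough to $a$. Since $|\Gamma-\Gamma^{(B)}|\le C$, we get $|\Gamma(a^{(B)})|\le C\log n$. Now \eqref{eq:sep} proves (B).

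\smallskip\noindent\emph{Step 5: conclusion.}
Note that $\kappa-a=(Z^TWZ)^{-1}Z^TWe$. If $R_1\le\beta\le1/\tau$, then $\beta t=1$, and (A), \eqref{eq:e} and \eqref{eq:sum} give
\[
c\bar wnt\,|\kappa-a|^2\le(\kappa-a)^TZ^TWZ(\kappa-a)\le e^TWe\le C\bar wnt^3.
\]
So $|\kappa|\le C$ in this range.

Let $\beta\ge1/\tau$, and call $B$ \emph{near} if $|e_i|\le\tau\log^2n$ for all $i\in B$. We first show that, with high probability, every set that is near for some such $\beta$ has $|\det Z_B|\ge n^{-1/2}$. By (B), a set violating this satisfies
\[
|x_i-z_i^Ta^{(B)}|\le2\tau\log^2n\quad(i\in B),\qquad|\det Z_B|<n^{-1/2}.
\]
The second condition is impossible if $p=1$. If $p>1$, then $|\det Z_B|$ is the product of the $p-1$ distances from each $v_i$ after the first to the affine hull of its predecessors in $B$. One of these distances must be below $n^{-1/(2p)}$, which confines $(v_i)_{i\in B}$ to a set of volume at most $Cn^{-1/(2p)}$. Condition on the observations outside $B$, and integrate first over $(x_i)_{i\in B}$. The two conditions together have probability at most $C(\tau\log^2n)^pn^{-1/(2p)}$. The sum over the at most $n^p$ sets $B$ tends to zero.

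Now apply (F3) to $\xi=e$. Each near set has $|Z_B^{-1}e_B|\le Cn^{1/2}\tau\log^2n=o(1)$, and the $\chi_B$ sum to one. By (A), $Z^TWZ\succeq c\bar w\exp(-C_1\beta\tau)I$. Also $\det(Z_B)^2|Z_B^{-1}e_B|\le C$ by Cramer's rule. So, for a set that is not near and large $n$,
\[
\chi_B|Z_B^{-1}e_B|\le C\exp\{-\beta\tau(\log^2n-pC_1)\}\le C\exp(-\tfrac12\log^2n).
\]
These sets contribute $o(1)$ in total. Hence $|\kappa-a|=o(1)$, uniformly in $\beta\ge1/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $R_0=|\beta_*|+2$. By the identity in \eqref{eq:slope}, $S_I$ is decreasing on $\R$, with slope at most $-cn$ on $[-R_0,R_0]$. It vanishes at $\hat\beta$, and $|\hat\beta-\beta_*|\le1$. So there is $c_0>0$ such that
\begin{equation}\label{eq:SI}
S_I\ge c_0n\ \text{ on }(-\infty,-R_0],\qquad S_I\le-c_0n\ \text{ on }[R_0,\infty).
\end{equation}
We claim that, for a fixed $R\ge\max(R_0,R_1)$ and all flips outside a proportion $e^{-cn}$,
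\begin{equation}\label{eq:far}
\sup_{|\beta|\ge R}|S_F(\beta)|<c_0n/2.
\end{equation}

We have $S_F=(1,-\kappa^T)\sum_is_iu_i\psi_i$, and $\kappa$ is bounded by Lemma~\ref{lem:kappa}. In the logistic model $\psi_i=y_i-\mu_i$. In the negative binomial model $\psi_i=y_i-(y_i+1/\lambda)\lambda w_i$. Both the logistic mean and $\lambda w_i$ are non-decreasing functions of $\eta_i$ with values in $[0,1]$. Apply Lemma~\ref{lem:half} to each term and each coordinate, with $r$ a small multiple of $n$. This gives \eqref{eq:far}.

In the Poisson model the same argument bounds $|\sum_is_i\tx_iy_i|$ by $c_0n/8$. For the remaining term, use $\sum_i\mu_i=\sum_iy_i\le Cn$ and the least squares property of $\tx$:
\begin{equation}\label{eq:pois}
\sum_i\mu_i|\tx_i|\le\Big(\sum_i\mu_i\Big)^{1/2}\Big(\sum_i\mu_i\tx_i^2\Big)^{1/2}\le Cn\Big(\frac{\sum_i\mu_ie_i^2}{\sum_i\mu_i}\Big)^{1/2}.
\end{equation}
Cover the support of $u_i$ by finitely many balls of radius $\delta$ centred in the support. Each ball contains at least $c_\delta n$ observations. By \eqref{eq:e}, the observations in a ball that contains a maximizer of $\eta_i$ satisfy $|e_i|\le C_3\delta$, so $\sum_i\mu_i\ge c_\delta n\bar w\exp(-C_3\delta|\beta|)$. Splitting the sum at $|e_i|=2C_3\delta$ gives
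\[
\frac{\sum_i\mu_ie_i^2}{\sum_i\mu_i}\le4C_3^2\delta^2+Cc_\delta^{-1}\exp(-C_3\delta|\beta|).
\]
Choose $\delta$ small and then $R$ large, so that \eqref{eq:pois} is at most $c_0n/8$. This proves \eqref{eq:far}.

If $r_F\ge1/2$, then \eqref{eq:SI} and \eqref{eq:far} show that $D_F>0$ on $(-\infty,-R]$ and $D_F<0$ on $[R,\infty)$. Together with Corollary~\ref{cor:fixed} on $[-R,R]$, this proves the theorem for the effective and truncated tests.

Finally, consider the negative binomial model under (D2). For any fixed $\delta>0$, Lemmas~\ref{lem:half} and~\ref{lem:kappa} give $|b_F|\le\delta n$ for all $|\beta|\ge R$, outside an exponentially small proportion of the flips. As $U^TWU\succeq cnI$, \eqref{eq:q} gives $q_F\le C\delta^2$. For small $\delta$ we get $\rho_F\ge1/2$, and the same argument applies to the standardized test.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

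We take the support to be $[0,1]$ and treat $\beta<0$; positive values follow by reflection. Let $R$ be as in the preceding proof. By \eqref{eq:SI}, \eqref{eq:far} and the bound $\rho_F>1/2$ from \eqref{eq:good}, with high probability
\begin{equation}\label{eq:atR}
D_F(-R)>0\quad\text{for all flips outside a proportion }e^{-cn}.
\end{equation}
Since the intercept is the only nuisance term,
\begin{equation}\label{eq:rho1}
\kappa=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad\rho_F^2J=\min_{\zeta\in\R}\sum_iw_i(s_i\tx_i-\zeta)^2.
\end{equation}
Relabel the observations so that $x_1<\dots<x_n$. Put $k=\sum_iy_i$ and $g_j=x_{j+1}-x_j$, and define
\[
\Delta=\min(g_{k-1},g_k,g_{k+1}),\qquad x_\circ=\frac{x_k+x_{k+1}}2,\qquad d_i=(x_i-x_\circ)(y_i-1\{i\le k\}).
\]
As $k/n$ converges to a point of $(0,1)$, these are well defined and $x_\circ$ stays away from $1$, with high probability. There are also responses equal to $1$ with covariate close to $1$. So, with high probability, $d_j\ge c$ for some $j>k+1$.

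\paragraph{An expansion.}
Let $\epsilon=n\exp(-|\beta|\Delta/2)$, and suppose that $\epsilon$ is below a small absolute constant. The score equation is
\begin{equation}\label{eq:balance}
\sum_{i\le k}(1-\mu_i)=\sum_{i>k}\mu_i.
\end{equation}
The largest terms of the two sides are $1-\mu_k\le e^{-\eta_k}$ and $\mu_{k+1}\le e^{\eta_{k+1}}$. As $\eta_k-\eta_{k+1}\ge|\beta|\Delta$, one of them is at most $\epsilon/n$, so both sides are at most $\epsilon$. Consequently the $i$th term in \eqref{eq:balance} and the weight $w_i$ both equal $e^{-|\eta_i|}\{1+O(\epsilon)\}$. On each side, the other terms add up to at most $Cne^{-|\beta|\Delta}\le C\epsilon$ times the largest. Therefore
\[
w_{k+1}=w_k\{1+O(\epsilon)\},\qquad\sum_{i\ne k,k+1}w_i=O(\epsilon)w_k.
\]
It follows that $\kappa=x_\circ+O(\epsilon)$, $\tx_i\psi_i=d_i+O(\epsilon)$ and $J\ge cw_k\Delta^2$. If $s_k\ne s_{k+1}$, then $s_k\tx_k-s_{k+1}\tx_{k+1}=O(\epsilon)$. Taking $\zeta=s_k\tx_k$ in \eqref{eq:rho1} gives $\rho_F^2\le C\epsilon/\Delta^2$. Since $|S_I|\le n$,
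\begin{equation}\label{eq:expand}
D_F(\beta)=-\sum_is_id_i+O(n\sqrt\epsilon/\Delta)\qquad\text{whenever }s_k\ne s_{k+1}.
\end{equation}

\paragraph{Proof of (a).}
For fixed data, the remainder in \eqref{eq:expand} vanishes as $\beta\to-\infty$. The sum $\sum_is_id_i$ is a linear form in the covariates with rational coefficients, and the coefficient of $x_j$ is $\pm1$. Almost surely no such form vanishes. Half of the flips have $s_k\ne s_{k+1}$, and the map $F\mapsto-F$ preserves this half and reverses the sign of the sum. So $D_F$ has a negative limit for a set comprising a quarter of all flips, and a positive limit for another quarter.

By \eqref{eq:atR}, the flips in the first quarter are not ordered, apart from at most $e^{-cn}2^n$ of them. This gives the bound on $\pi(\R)$. By the law of large numbers for the $G$ flips, both p-values are at least $1/4-o_p(1)$ for all sufficiently negative $\beta$, and likewise for all sufficiently positive $\beta$. On the other hand $f_p^-(-R)=o_p(1)$ by \eqref{eq:atR}, so $-R\notin C_{1-\alpha}$.

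\paragraph{Proof of (b), necessity.}
Now $k$ is independent of the covariates. Uniform spacings are exchangeable, so $(ng_{k-1},ng_k,ng_{k+1})$ converges in law to three independent standard exponential variables. Suppose that $R_n\ge\delta n\log n$ along a subsequence. The event $\Delta\ge20/(\delta n)$ has probability bounded away from zero. On this event, at $\beta=-\delta n\log n$, we have $\epsilon\le n^{-9}$ and the remainder in \eqref{eq:expand} is $o(1)$.

Whatever the other signs, at least one value of $s_j$ gives $|\sum_is_id_i|\ge d_j\ge c$. By the symmetry $F\mapsto-F$, at least one eighth of the flips have $s_k\ne s_{k+1}$ and $\sum_is_id_i\ge c$. They satisfy $D_F(\beta)<0$. By \eqref{eq:atR}, $\pi([-R_n,R_n])\ge1/8-o(1)$ with probability bounded away from zero.

\paragraph{Proof of (b), sufficiency.}
Let $R_n=o(n\log n)$. As $0\le\kappa\le1$, Lemma~\ref{lem:half} gives $\sup_\beta|S_F|\le Cn^{2/3}$ outside a vanishing proportion of the flips. In view of \eqref{eq:SI} and Corollary~\ref{cor:fixed}, it is enough to show that, with high probability, $\rho_F\ge n^{-1/4}$ for all flips and all $R\le|\beta|\le R_n$. We may increase the constant $R$.

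We use $\tau$, $t=\max(1/|\beta|,\tau)$ and the scalar $a$ from the proof of Lemma~\ref{lem:kappa}, so that $\eta_i=|\beta|(a-x_i)$. By \eqref{eq:sum}, $J\le e^TWe\le Cnt^3$. Among three covariate values at mutual distances at least $r$, two lie on the same side of $\kappa$, so their values of $|\tx_i|$ differ by at least $r$. For every flip and every $\zeta$, such a triple therefore contributes to the sum in \eqref{eq:rho1} at least $r^2/2$ times its smallest weight.

Suppose first that $R\le|\beta|\le1/\tau$. By Step~4 of that proof, $a$ stays away from $0$ and $1$. By \eqref{eq:vc2}, for a large $C_4$ and then a large $R$, each of the intervals $a+C_4t[0,1]$, $a+C_4t[2,3]$ and $a+C_4t[4,5]$ contains at least $nt$ observations. Their weights are at least $c$. Forming $nt$ disjoint triples gives $\rho_F^2J\ge cnt^3$, and so $\rho_F\ge c$.

Suppose now that $1/\tau<|\beta|\le R_n$. If $a>x_{k+1}$, then \eqref{eq:balance} and \eqref{eq:sum} give
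\[
\tfrac12\le\mu_{k+1}\le e^{-|\beta|(a-x_k)}\sum_{i\le k}e^{-|\beta|(x_k-x_i)}\le Ce^{-|\beta|(a-x_k)}\log n.
\]
A symmetric bound holds if $a<x_k$. So $a$ is within $\log(C\log n)/|\beta|$ of $[x_k,x_{k+1}]$. For $i=k,k+1,k+2$, uniformly in this range of $\beta$,
\[
|\eta_i|\le\log(C\log n)+R_n(g_k+g_{k+1})=o_p(\log n).
\]
With high probability $\min(g_k,g_{k+1})\ge1/(n\log n)$. This single triple then gives $\rho_F^2J\ge n^{-2-o_p(1)}$, while $J\le Cn^{-2}\log^3n$. Hence $\rho_F\ge n^{-1/4}$ with high probability. \qed

\end{document}
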